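\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{A Sharp Limit on the Number of Informative Features for Uniformly Consistent Random Forests by Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

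\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many informative features Random Forests by Random Weights (RF-RW) can handle in the supremum norm. Zhang, Lu and Zheng (2025) state uniform consistency for $q=o(\log T)$ informative features, where $T$ is the sample size. We study RF-RW with balanced greedy splits, features uniform on a high-dimensional cube, and bounded, Lipschitz, coordinatewise monotone regression functions. For this design, their assumptions force these properties. For a polynomial leaf size $k$, we prove that the worst-case threshold for $q$ is $\{8\log(T/k)/\log\log T\}^{1/2}$. Above it, uniform consistency fails even for independent Gaussian data, for every sub-exponential weight law, every number of trees and every positive fraction of candidate features. Below it, uniform consistency holds for exponentially mixing series, provided that all features are candidates or the forest is infinite. When all features are candidates and $q$ is fixed, the best worst-case rate over leaf sizes $k\ge(\log T)^7$ is $T^{-2/(q^2+q+6)}$, whereas another estimator attains $T^{-1/(q+2)}$, both up to logarithms.
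\end{abstract}

\section{Introduction}\label{sec:intro}

Nonlinear time series regression often starts from a long list of candidate features, of which only a few matter. Random forests \citep{Breiman2001} are attractive here because their greedy splits select features automatically. \citet{Zhang2025} proposed a version for time series, Random Forests by Random Weights (RF-RW), in which each tree is fitted to the whole series with its own random observation weights.

Guarantees in the supremum norm usually keep the number $q$ of informative features fixed. \citet{Wager2015} proved uniform consistency of a modified forest in a sparse model. \citet{Davis2020} carried their concentration argument over to autoregressions of fixed order, and \citet{Chen2024} treated high-dimensional quantile forests. Theorem 3.4 of \citet{Zhang2025} goes further and allows $q=o(\log T)$. This looks like the natural limit, since a balanced tree has depth of order $\log T$ and must split every informative feature. It presumes, however, that the greedy rule shares its splits fairly evenly among those features.

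Several other results describe the pointwise behaviour of trees. \citet{Xu2026} obtain nearly minimax pointwise rates for greedy trees under structural conditions that include the sufficient impurity decrease condition of \citet{Chi2022}. \citet{Bettinger2026} show that elongated cells lose the optimal rate, and that splits made blindly produce such cells. Known failures of the greedy rule come from very small end cells \citep{Cattaneo2022} or from interactions without marginal signal \citep{Tan2024}. The assumptions of \citet{Zhang2025} exclude both. Closest in spirit to our work is \citet{Blanc2020}. They analyse top-down trees for monotone classifiers by identifying the influence of a feature with its correlation with the label, and give Boolean examples in which a good tree of size $s$ exists but the greedy tree needs size $s^{\tilde\Omega(\log s)}$. Their results concern average classification error with the population criterion.

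In this paper, we find the limit on $q$, including its constant, for uniformly distributed features and monotone Lipschitz functions. For polynomial leaf size $k$ it is
\begin{equation}\label{eq:qstar}
q^*=\left\{\frac{8\log(T/k)}{\log\log T}\right\}^{1/2}.
\end{equation}
Failure above $q^*$ holds for any number of trees and any positive fraction of candidate features. Consistency below $q^*$ holds when all features are candidates or the forest is infinite. So the range $q=o(\log T)$ cannot be extended, and must in fact be reduced to less than its square root. When all features are candidates, we also prove upper and lower error bounds that are uniform in $q$ and give the exact worst-case exponent for each fixed $q$. We know of no earlier determination of either the threshold or the exponent.

The cause is a sequence of wasted splits. For a suitable monotone function, the tree shrinks one side of a cell to about $w^q$, the next to about $w^{q-1}$, and so on, before the last side reaches $w$. A cell of width $w$ then has volume about $w^{q(q+1)/2}$ instead of $w^q$. Our upper bound shows that no monotone function is substantially worse.

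Section~\ref{sec:method} specifies the algorithm, Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material.

\section{Random Forests by Random Weights}\label{sec:method}

We observe $(Z_t,Y_t)$, $t=1,\ldots,T$, from the model
\begin{equation}\label{eq:model}
Y_t=f(Z_t)+\epsilon_t,\qquad Z_t\in[0,1]^p .
\end{equation}
Features in $\mathbb R^p$ are brought to this form by increasing transformations of the coordinates. For a rectangle $R$, write $\ell_1,\ldots,\ell_p$ for its side lengths, $|R|$ for its volume and $\#R$ for the number of $Z_t$ in it. The Lebesgue mean of a function $g$ on $R$ is $\bar g_R$, and $\osc_R g=\sup_Rg-\inf_Rg$.

Fix $\xi\in(0,1/2)$. We use the splitting rule of \citet{Zhang2025} with the balance and leaf size requirements of their Definition 3.2, taking their parameter $m$ to be $2k$. One tree is grown as follows.
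\begin{enumerate}
\item Draw weights $\omega_1,\ldots,\omega_T$ and start from the node $[0,1]^p$.
\item At each node $R$ with $\#R\ge2k$, draw $m_{\rm try}$ candidate features uniformly without replacement. A split along a candidate is \emph{admissible} if each child contains at least $\max(k,\xi\#R)$ observations. Choose the admissible split that minimizes
\begin{equation}\label{eq:criterion}
\sum_{Z_t\in R_{\rm left}}\omega_t(Y_t-\hat c_{\rm left})^2+\sum_{Z_t\in R_{\rm right}}\omega_t(Y_t-\hat c_{\rm right})^2,
\end{equation}
where $\hat c$ is the weighted mean of the responses in the child, with $0/0=0$.
\item At $z$, predict the weighted mean of the responses in the leaf containing $z$.
\end{enumerate}
A threshold is placed between its two neighbouring observations by any fixed rule. Ties between features are broken by an independent uniformly random order at each node, and ties within a feature by taking the lowest threshold. The forest $\hat H_T$ is the average of $B$ trees with independent injected randomness. We allow $B=\infty$, meaning the expectation of one tree given the data.

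\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:main}\leavevmode
\begin{enumerate}
\item (Features and errors). $Z_t$ is uniform on $[0,1]^p$. The error $\epsilon_t$ is independent of $Z_t$ and has a fixed centred sub-Gaussian law.
\item (Mixing). The sequence $(Z_t,\epsilon_t)$ is strictly stationary. Its strong mixing coefficients, between past and future, satisfy $\alpha(t)\le\exp(-C_\alpha t)$ for a constant $C_\alpha>0$.
\item (Weights). The weights are i.i.d.\ with a fixed nonnegative sub-exponential law of mean one. Weights, feature draws and data are mutually independent.
\item (Sizes). For a constant $A>1$, we have $T/A\le p\le T^A$, $1\le q\le\log T$ and $(\log T)^7\le k\le T/2$.
\end{enumerate}
\end{assumption}

Constant weights are allowed. By the \emph{independent Gaussian model} we mean the special case in which the pairs $(Z_t,\epsilon_t)$ are i.i.d.\ and $\epsilon_t\sim N(0,1)$.

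\begin{definition}
The class $\cF_q$ consists of the functions $f:[0,1]^p\to[-1,1]$ that depend on at most $q$ coordinates, are $1$-Lipschitz in the Euclidean norm, and in each coordinate are either everywhere nondecreasing or everywhere nonincreasing.
\end{definition}

This class comes from the conditions of \citet{Zhang2025}. Their Assumption 3.3 says that the density of $(Y,Z)$ is Lipschitz in a set $Q$ of informative features, and that $Y$ depends on $Z$ only through them. Their Assumption D.1(i) requires $\Delta(\upsilon)>0$ for all $\upsilon>0$. Here $\Delta(\upsilon)$ is the infimum of the population variance reduction of a midpoint split along $j$, over $j\in Q$ and rectangles with $\ell_j=\upsilon$. Their Assumption D.1(ii) requires the features outside a small set $Q_1\supseteq Q$ to be dominated, with $p-m_{\rm try}=O(p/|Q_1|)$.

\begin{proposition}\label{prop:class}\leavevmode
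\begin{enumerate}
\item Suppose that $Z_t$ is uniform and Assumptions 3.1, 3.3 and D.1 of \citet{Zhang2025} hold. Then $f/C\in\cF_{|Q|}$ for a constant $C$.
\item In the independent Gaussian model, let $m_{\rm try}=p$ and $q=o(\log T)$. Suppose that $f\in\cF_q$ decreases in each of $z_1,\ldots,z_q$ with slope at most $-s_T<0$. Then these three assumptions hold for each $T$.
\item If $|f|\le M$ and $Z_t$ has any density with values in $[\zeta^{-1},\zeta]$, then $|Q|\Delta(1)\le\zeta^3M^2$.
\end{enumerate}
\end{proposition}

By part (iii), $\Delta$ must be allowed to depend on $T$ whenever $|Q|\to\infty$.

\subsection{Worst-case error of RF-RW}\label{sec:rates}

Put
\[
N=q(q+1)/2,\qquad h=(\log T)^6 .
\]
In this subsection, the constants and the meaning of ``sufficiently large $T$'' depend only on $\xi$ and on the fixed laws and constants in Assumption~\ref{as:main}. In particular they do not depend on $q$, $k$ or $B$.

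\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, let $m_{\rm try}=p$ and $1\le B\le\infty$. For all sufficiently large $T$,
\[
\sup_{f\in\cF_q}\E\|\hat H_T-f\|_\infty\le C\sqrt q\,\max\left\{\Big(\frac kT\Big)^{1/N},\Big(\frac hT\Big)^{1/(N+3)}\right\}+C\Big(\frac hk\Big)^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:main} and the independent Gaussian model, let $m_{\rm try}=p$. For all sufficiently large $T$ there is $f\in\cF_q$ such that, for every $1\le B\le\infty$, with probability at least $1/2$,
\[
\|\hat H_T-f\|_\infty\ge c\min\left[1,\ \sqrt q\;h^{-2/q}\max\left\{\Big(\frac kT\Big)^{1/N},\Big(\frac1T\Big)^{1/(N+3)}\right\}\right],
\]
where $c>0$. This $f$ satisfies the slope condition of Proposition~\ref{prop:class}(ii).
\end{theorem}

Apart from the truncation at one and the leaf noise $(h/k)^{1/2}$, the two bounds differ by a factor of at most $Ch^{3/q}$. This factor is bounded once $q\ge\log\log T$.

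For fixed $q$, the choice $k=\lfloor T^{3/(N+3)}\rfloor$ in Theorem~\ref{thm:upper} gives the rate
\[
T^{-1/(N+3)}=T^{-2/(q^2+q+6)}
\]
up to logarithms. One unweighted tree already attains it. By Theorem~\ref{thm:lower}, no leaf size or weight law permitted by Assumption~\ref{as:main}, and no number of trees, improves the exponent. The next result shows that the loss is due to the algorithm.

\begin{proposition}\label{prop:benchmark}
Under Assumption~\ref{as:main}, there is an estimator $\tilde f$, which uses $q$ but not the set of informative features, such that for all $f\in\cF_q$ and all sufficiently large $T$,
$\|\tilde f-f\|_\infty\le C\sqrt q\,(h/T)^{1/(q+2)}$ with probability at least $1-T^{-3}$.
\end{proposition}

For $q=3$ the two rates are $T^{-1/9}$ and $T^{-1/5}$. For $q=10$ they are $T^{-1/58}$ and $T^{-1/12}$.

\subsection{Threshold for high-dimensional consistency}\label{sec:threshold}

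We now let $q$ grow and allow feature sampling. Recall $q^*$ from \eqref{eq:qstar}.

\begin{theorem}\label{thm:threshold}
Under Assumption~\ref{as:main}, fix $\eta,\kappa,\rho\in(0,1)$ and let $k\le T^{1-\kappa}$. Consider the two cases
\[
\text{(a) } m_{\rm try}=p;\qquad\qquad\text{(b) } m_{\rm try}\ge\rho p\ \text{ and }\ k\ge T^\kappa .
\]
\begin{enumerate}
\item Let $q\ge(1+\eta)q^*$ in the independent Gaussian model. In both cases there are $c>0$ and $f_T\in\cF_q$, satisfying the slope condition of Proposition~\ref{prop:class}(ii), such that for all sufficiently large $T$ and every $1\le B\le\infty$,
\[
\pr\big(\|\hat H_T-f_T\|_\infty\ge c\big)\ge1/2 .
\]
\item Let $q\le(1-\eta)q^*$. In case (a) with any $B$, and in case (b) with $B=\infty$,
\[
\sup_{f\in\cF_q}\E\|\hat H_T-f\|_\infty\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

The threshold does not involve the weight law, the balance parameter $\xi$ or the sampling fraction $\rho$. In comparison, the estimator of Proposition~\ref{prop:benchmark} is uniformly consistent for all $q\le(2-\eta)\log T/\log\log T$.

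\begin{remark}
Take $m_{\rm try}=p=T$, $k=\lfloor T^{1/2}\rfloor$ and $q=\lfloor(\log T)^{1/2}\rfloor$. By Proposition~\ref{prop:class}(ii), the functions in Theorem~\ref{thm:threshold}(i) meet the hypotheses of Theorem 3.4 of \citet{Zhang2025}, but its conclusion fails. The proof of that theorem treats $\Delta$ as independent of $T$. If this is made a hypothesis, then Proposition~\ref{prop:class}(iii) forces $|Q|$ to be bounded. Theorem~\ref{thm:threshold}(ii) supplies a valid statement for growing $|Q|$ under the uniform design, with no lower bound on $\Delta$.
\end{remark}

\section{Discussion}\label{sec:discussion}

A positive marginal signal in every cell does not make the greedy rule use its depth well. The rule responds to the average size of an effect, so it can postpone a large effect on a small region in favour of weak effects elsewhere. In our examples almost all trees do this at the same point, which is why averaging does not help.

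The results are worst-case statements in the supremum norm for balanced splits. The lower bounds use independent data, and therefore apply to any time series model class that contains the independent Gaussian model. The upper bounds allow serial dependence but use the independence of the coordinates of $Z_t$, so they do not cover general autoregressive lag features. For $m_{\rm try}<p$, we have not determined the exponent for fixed $q$, nor how many trees suffice below $q^*$.

\newpage
\appendix
\section*{Supplementary Material}

Section~\ref{app:lemmas} collects the supporting lemmas. Sections~\ref{app:class}, \ref{app:rates} and \ref{app:threshold} prove the results of Sections~\ref{sec:assumptions}, \ref{sec:rates} and \ref{sec:threshold}. We always take $T$ sufficiently large. Unnumbered constants $C$ and $c$ may change between occurrences.

\section{Supporting lemmas}\label{app:lemmas}

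Split $R$ along $j$ so that the left child receives a fraction $\tau$ of the side. The \emph{contrast} of a function $g$ for this split is $|\bar g_{R_{\rm left}}-\bar g_{R_{\rm right}}|$. Let $d^-(g;R,j)$ and $d^+(g;R,j)$ be its infimum and supremum over $\tau\in[\xi/2,1-\xi/2]$. By the balance requirement, every tree has depth less than $D=\lceil\xi^{-1}\log T\rceil+1$.

\subsection{Concentration of the split criterion}

\begin{lemma}[\citealp{MPR2009}, Theorem 2]\label{lem:mpr}
Let $(g_t)$ be centred random variables with $|g_t|\le M$ and mixing coefficients at most $\exp(-C_\alpha t)$. Put $\nu^2=\sup_t\{\var(g_t)+2\sum_{s>t}|\cov(g_t,g_s)|\}$. There is $c>0$, depending only on $C_\alpha$, such that for $T\ge2$ and $x>0$,
\[
\pr\Big(\Big|\sum_{t\le T}g_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{\nu^2T+M^2+xM(\log T)^2}\Big\}.
\]
\end{lemma}

The next lemma follows the rectangle approximation method of \citet{Wager2015} and \citet{Davis2020}. We have not optimized its logarithmic factors.

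\begin{lemma}\label{lem:event}
Suppose that Assumption~\ref{as:main} holds and $|f|\le1$. There are a constant $C_0$, not depending on $f$, and an event $\cE$ with $\pr(\cE)\ge1-T^{-3}$, determined by the data and the weights of one tree, on which the following hold for all feature draws.
\begin{enumerate}
\item Every node has $|R|\ge k/(2T)$ and every leaf has $|R|\le3k/T$. Every admissible split has $\tau\in[\xi/2,1-\xi/2]$.
\item The prediction in each leaf $R$ is within $C_0(h/k)^{1/2}$ of $\bar f_R$.
\item If $R$ is split along $\hat\jmath$ and $j$ is any candidate at $R$, then
\[
d^+(f;R,\hat\jmath)\ge\xi\,d^-(f;R,j)-C_0\{h/(T|R|)\}^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE$ be the event that, for $V_t\in\{1,\omega_t,\omega_tY_t\}$ and all rectangles with at most $D$ sides shorter than one,
\begin{equation}\label{eq:conc}
\Big|\sum_{Z_t\in R}V_t-T\,\E\{V_1I(Z_1\in R)\}\Big|\le C\{(T|R|h)^{1/2}+h\}.
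\end{equation}
To bound its probability, treat positive and negative parts separately, so that $V_t\ge0$. We have $\E(V_t^2\mid Z_t)\le C$ and $\pr(V_t>x)\le C\exp(-cx^{2/3})$. Truncation at $M=(\log T)^2$ therefore changes no $V_t$ with probability $1-o(T^{-3})$, and changes the centring term by at most one.

For the truncated summands, bound the covariances at lags up to $C\log T$ by $C|R|$, using the Cauchy--Schwarz inequality. Bound the others by $4M^2\alpha(t)$. This gives $\nu^2\le C(|R|\log T+T^{-1})$. Given any $C'$, Lemma~\ref{lem:mpr} then shows that \eqref{eq:conc} fails for a fixed $R$ with probability at most $2\exp\{-C'(\log T)^2\}$, if its constant $C$ is large enough. There are $\exp\{O((\log T)^2)\}$ rectangles of the stated kind with endpoints in $T^{-2}\mathbb Z$, so a union bound covers these. Any other rectangle lies between two of them, the inner one possibly empty, whose volumes differ by at most $2DT^{-2}\le1/T$. Since $V_t\ge0$, \eqref{eq:conc} extends to all $R$.

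On $\cE$, consider such a rectangle with $\#R\ge k\ge h\log T$. Both $\#R$ and its total weight $W$ equal $T|R|\{1+o(1)\}$, uniformly. Its weighted mean is within $C\{h/(T|R|)\}^{1/2}$ of $\bar f_R$. This proves (i) and (ii).

Minimizing \eqref{eq:criterion} is the same as maximizing $(W_{\rm left}W_{\rm right}/W^2)^{1/2}|\hat c_{\rm left}-\hat c_{\rm right}|$. For an admissible split, the first factor lies in $[\xi/2,1/2]$ and the second is within $C\{h/(T|R|)\}^{1/2}$ of the contrast of $f$. Comparing the chosen split with the median split along $j$, which is admissible, gives (iii).
\end{proof}

\subsection{Contrasts of monotone functions}

For a set $S$ of coordinates, let $\E_S$ denote averaging over these coordinates within $R$, with the other coordinates held fixed. Part (ii) below is a real-valued form of the relation between influence and correlation used by \citet{Blanc2020}.

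\begin{lemma}\label{lem:monotone}
Let $f\in\cF_q$ depend only on the coordinates in $Q$, where $|Q|\le q$.
\begin{enumerate}
\item $d^+(f;R,j)\le\ell_j/2$ for $j\in Q$, and $d^+(f;R,j)=0$ for $j\notin Q$.
\item For any $S$, the mean of $|f-\E_Sf|$ on $R$ is at most $2\sum_{j\in S}d^-(f;R,j)$.
\item If $w>0$ and $\osc_Rf>4\sqrt q\,w$, then
\[
\max_{j\in Q}d^-(f;R,j)\ge\frac{w}{2\sqrt q}\prod_{j\in Q}\min(1,w/\ell_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), match the two children by an increasing affine map in coordinate $j$. It moves points by $\ell_j/2$ on average.

For a nondecreasing $g$ on $[0,1]$ with mean $\bar g$, and any $\tau\in(0,1)$,
\begin{equation}\label{eq:oned}
\frac1{1-\tau}\int_\tau^1g-\frac1\tau\int_0^\tau g\ \ge\ \int_0^1|g-g(\tau)|\ \ge\ \frac12\int_0^1|g-\bar g| .
\end{equation}
Apply this to $f$ or $-f$ on each line in direction $j$. The direction of monotonicity is the same on all these lines, so averaging proves (ii) for $S=\{j\}$. For general $S$, average one coordinate at a time and use that averaging contracts the $L^1$ norm.

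For (iii), take $z^*\in R$ with $|f(z^*)-\bar f_R|>2\sqrt q\,w$. The points with $|z_j-z_j^*|\le w$ for all $j\in Q$ make up at least a fraction $\prod_{j\in Q}\min(1,w/\ell_j)$ of $R$. At these points $|f-\bar f_R|\ge\sqrt q\,w$. Now use (ii) with $S=Q$.
\end{proof}

Both of our constructions use the truncated logarithm
\[
\psi_{\lambda,w}(x)=\big[\log\{w/\max(x,\lambda)\}\big]_+ .
\]
Its contrast on $[0,\ell]$ stays bounded below as $\ell$ decreases from $w$ to $2\lambda$.

\begin{lemma}\label{lem:tools}
Let $R=\prod_i[0,\ell_i]$.
\begin{enumerate}
\item If $g$ and $g'$ are nonincreasing in $z_j$, then $d^-(g+g';R,j)\ge d^-(g;R,j)$. The functional $d^+$ is subadditive, and $d^+(g;R,j)\le(2/\xi)\bar g_R$ for $g\ge0$.
\item If $g(z)=\psi_{\lambda,w}(z_j)$ and $2\lambda\le\min(\ell_j,w)$, then $d^-(g;R,j)\ge\min(1,w/\ell_j)/10$.
\item For any $w>0$, the set $\{x\in[0,\infty)^n:\|x\|\le\delta\}$ has volume at most $e^{\delta^2/w^2}w^n$.
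\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions. For (ii), let $u=\min(\ell_j,w)$. The values of $\psi_{\lambda,w}$ on $[0,u/4]$ exceed those on $[3u/4,u]$ by at least $\log(3/2)>2/5$. Hence $\int_0^{\ell_j}|\psi_{\lambda,w}-y|\ge u/10$ for every constant $y$, and the first inequality in \eqref{eq:oned} applies. For (iii), bound the indicator of the set by $\exp\{(\delta^2-\|x\|^2)/w^2\}$ and integrate.
\end{proof}

\subsection{From trees to forests}

A tree \emph{separates} two points if they lie in different leaves.

\begin{lemma}\label{lem:twopoint}
Suppose that $|f|\le1$ and $f(0)-f(z')\ge\delta/3$. Let $\cG$ be an event with $\pr(\cG)\ge3/4$ such that $\cG$ and the data are jointly independent of the injected randomness. If
\[
\pr(\cG\text{ occurs and the first tree separates }0\text{ and }z')=o(\delta/\log T),
\]
then $\pr(\|\hat H_T-f\|_\infty\ge\delta/7)\ge1/2$ for large $T$ and every $1\le B\le\infty$.
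\end{lemma}

\begin{proof}
With probability $1-o(1)$ we have $\max_t|Y_t|\le\log T$. Then $|\hat H_T(0)-\hat H_T(z')|$ is at most $2\log T$ times the fraction of trees that separate the two points. By Markov's inequality, this is at most $\delta/21$ with probability at least $3/4-o(1)$. In that case the error at one of the two points is at least $(\delta/3-\delta/21)/2=\delta/7$.
\end{proof}

All thresholds lie in $(0,1)$ almost surely. For continuous $f$, the conclusion therefore also holds for the supremum over the open cube, which corresponds to features in $\mathbb R^p$.

\section{Proofs of results in Section~\ref{sec:assumptions}}\label{app:class}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
(i) Assumption 3.1 of \citet{Zhang2025} bounds $f$. Their Assumption 3.3 gives the joint density a Lipschitz constant $L(y)$ with $\int(1+|y|)L(y)\,dy<\infty$. For uniform $Z_t$, integrating against $y$ shows that $f$ is Lipschitz, and it depends only on $Q$.

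Fix $j\in Q$. The variance reduction of a midpoint split is $(\bar f_{R_{\rm right}}-\bar f_{R_{\rm left}})^2/4$. The signed difference is continuous in $R$ and never vanishes, and the nondegenerate rectangles form a connected set. So its sign is constant, say positive. Shrinking the other sides of $R$ shows that, on any line in direction $j$, the mean of $f$ over an interval is at most its mean over the next interval of equal length. Divide $[x,x']$ into $n$ equal intervals and let $n\to\infty$. By continuity, the value at $x$ is at most the value at $x'$.

(ii) Transform the coordinates to independent standard normal variables. Their Assumption 3.1 is then immediate. Their Assumption 3.3 holds with $L(y)=\sup_{|u|\le1}|\phi'(y-u)|$, where $\phi$ is the standard normal density. The slope condition gives $\Delta(\upsilon)\ge(s_T\upsilon/4)^2>0$. Features outside $Q=\{1,\ldots,q\}$ have zero population variance reduction, so Assumption D.1(ii) holds with $Q_1=Q$.

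(iii) Let $\varrho$ be the density of $Z_t$ and let $s_j(z)=\operatorname{sign}(z_j-1/2)$. The midpoint split of the cube along $j$ has variance reduction $\cov(f,s_j)^2/\var(s_j)$, and $\var(s_j)\ge\zeta^{-2}$. The $s_j$ are orthonormal for Lebesgue measure. Bessel's inequality gives $\sum_j\cov(f,s_j)^2\le\int(f-\E f)^2\varrho^2\le\zeta M^2$, and the claim follows.
\end{proof}

\section{Proofs of results in Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $Q$ be a set of $q$ coordinates that contains those on which $f$ depends. Put
\[
\gamma=\xi^2/(4\sqrt q),\qquad w=C_1\max\{(k/T)^{1/N},(h/T)^{1/(N+3)}\}.
\]
Since $q\log(1/\gamma)+\log q=O(N)$, we can choose $C_1$ independently of $q$ so that
\begin{equation}\label{eq:wchoice}
\gamma^qw^N>3k/T,\qquad T\gamma^qw^{N+3}\ge16qC_0^2h/\xi^2 .
\end{equation}
Call a node \emph{rough} if $\osc_Rf>4\sqrt q\,w$. We show that on $\cE$ no leaf is rough. This is trivial if $w\ge1$, so let $w<1$.

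A coordinate $j\in Q$ is \emph{long} at a node if $\ell_j>w$, and \emph{short} otherwise. Let $a$ be the number of long coordinates. Along a path from the root, when a coordinate becomes short, define its \emph{rank} to be the value of $a$ just before that split. The short coordinates at a node thus have ranks $a+1,\ldots,q$. We claim that at every rough node,
\begin{equation}\label{eq:rank}
\ell_j=1\ \text{ for }j\notin Q,\qquad\ell_j\ge\gamma w^i\ \text{ if $j$ is short with rank }i .
\end{equation}
This holds at the root, and ancestors of rough nodes are rough. Suppose that it holds at a rough node $R$, and let $\Pi\in[w^a,1]$ be the product of the long sides. Then
\[
|R|\ge\Pi\,\gamma^qw^{N-a(a+1)/2}\ge\gamma^qw^N>3k/T ,
\]
so $R$ is not a leaf. By Lemma~\ref{lem:monotone}(iii), some feature has $d^-\ge G:=w^{a+1}/(2\sqrt q\,\Pi)$. For all integers $a\ge0$ we have $2a+2-a(a+1)/2\le3$. Hence, by \eqref{eq:wchoice},
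\[
G^2T|R|\ge T\gamma^qw^{N+3}/(4q)\ge(2C_0/\xi)^2h .
\]
Lemma~\ref{lem:event}(iii) gives $d^+(f;R,\hat\jmath)\ge\xi G/2$. By Lemma~\ref{lem:monotone}(i), $\hat\jmath\in Q$ and $\ell_{\hat\jmath}\ge\xi G$. In each child, this side is therefore at least $\xi^2G/2\ge\gamma w^{a+1}$.

If $\hat\jmath$ was already short, its rank is at least $a+1$, so \eqref{eq:rank} is preserved. If it becomes short at this split, its rank is $a\ge1$ and its new length is at least $\xi w/2\ge\gamma w^a$. This completes the induction, which also shows that no rough node is a leaf.

By Lemma~\ref{lem:event}(ii), the uniform error of one tree on $\cE$ is at most $4\sqrt q\,w+C_0(h/k)^{1/2}$. Off $\cE$ it is at most $1+\max_t|Y_t|$, which contributes $O(T^{-1})$ to the expectation by the Cauchy--Schwarz inequality. Convexity of the norm extends the bound to every $B$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

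Let $K$ be a large constant that depends only on $\xi$ and $C_0$. Put
\[
v=\max\{(k/T)^{1/N},T^{-1/(N+3)}\},\qquad w=K^{-10}\min(q^{-1/2},h^{-2/q}v),\qquad\delta=\sqrt q\,w .
\]
Then $K^{-10}h^{-2}T^{-1/4}\le\delta\le K^{-10}$. It suffices to verify the conditions of Lemma~\ref{lem:twopoint} for this $\delta$ and $z'=(\delta,0,\ldots,0)$.

\medskip\noindent\textit{Step 1: the regression function.}
For a number $\Gamma\ge K^qh$, chosen in Step 2, let
\[
\lambda_j=\Gamma(Kw)^j,\qquad j=1,\ldots,q .
\]
This sequence decreases. Let $a\ge1$ be the number of indices with $\lambda_j>w/K$. Put $\varphi(x)=\min\{1,(2-x/w)_+\}$, and define
\[
b(z)=\big\{\delta-\|(z_1,\ldots,z_q)\|\big\}_+,\qquad
g_j(z)=q^{-2}\lambda_j\,\psi_{\lambda_j,w}(z_j)\prod_{i=j+1}^q\varphi(z_i)\quad(a<j\le q),
\]
\[
F(z)=b(z)+\sum_{j=a+1}^qg_j(z)+T^{-2}\sum_{j=1}^q(1-z_j),\qquad f=F/3 .
\]
Every summand is nonnegative and nonincreasing in each coordinate. Each $g_j$ is bounded by $q^{-2}$, and so are its partial derivatives, because $(\lambda_j/w)\log(w/\lambda_j)\le1$. Each of the three parts of $F$ is therefore $1$-Lipschitz and bounded by one. Thus $f\in\cF_q$, the slope condition holds, and $f(0)-f(z')\ge\delta/3$.

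\medskip\noindent\textit{Step 2: choice of $\Gamma$.}
Let
\[
R_0=\{z:z_j\le2\lambda_j\text{ for }a<j\le q\},\qquad P=|R_0|=\prod_{j=a+1}^q2\lambda_j,\qquad\Psi=TPw^{2a+2}.
\]
Take $\Gamma=2^sK^qh$, where $s\ge0$ is the smallest integer for which
\begin{equation}\label{eq:signal}
\Psi\ge K^{-q/2}\quad\text{or}\quad a=q .
\end{equation}
We claim that then
\begin{equation}\label{eq:cases}
\delta P\le k/(KT)\qquad\text{or}\qquad\Psi\le2^qK^{-q/2}.
\end{equation}
Write $\Psi=Tw^2\prod_{j\le q}\mu_j$, where $\mu_j=w^2$ for $j\le a$ and $\mu_j=2\lambda_j$ for $j>a$. Doubling $\Gamma$ at most doubles each $\mu_j$, since an index that changes type had $2\lambda_j>w/K\ge w^2$ beforehand. So if $s\ge1$, the second alternative holds by minimality of $s$.

Let $s=0$. Since $N\le q^2$,
\[
\prod_{j=2}^q2\lambda_j=(2K^qh)^{q-1}(Kw)^{N-1}\le K^{2q^2-2}h^{q-1}w^{N-1}.
\]
For $2\le j\le a$ we have $2\lambda_j>w/K\ge w^2$. Also, $\lambda_a>w/K$ implies $(K/w)^{a-1}\le\Gamma K^{2a}\le K^{3q}h$. Using these facts and $w\le K^{-10}h^{-2/q}v$, we obtain
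\begin{align*}
\delta P&\le\sqrt q\,w\,(K/w)^{a-1}\prod_{j=2}^q2\lambda_j\le K^{4q^2}h^qw^N\le v^N/K,\\
\Psi&\le Tw^4\prod_{j=2}^q2\lambda_j\le TK^{2q^2}h^qw^{N+3}\le K^{-q}\,Tv^{N+3}.
\end{align*}
Either $v^N=k/T$ or $Tv^{N+3}=1$, so \eqref{eq:cases} follows.

\medskip\noindent\textit{Step 3: the path to the origin.}
Work on $\cE$ and consider the nodes $R=\prod_i[0,\ell_i]$ that contain $0$. If $R\not\subseteq R_0$, its \emph{stage} is the largest $j\in\{a+1,\ldots,q\}$ with $\ell_j>2\lambda_j$. Such nodes exist only when $a<q$, and then $\Psi\ge K^{-q/2}$ by \eqref{eq:signal}. We prove by induction that at stage $j$,
\begin{equation}\label{eq:invariant}
\ell_i=1\ \text{ for }i\notin\{j,\ldots,q\},\qquad\ell_i\ge\xi\lambda_i/2\ \text{ for }j\le i\le q .
\end{equation}
The root is at stage $q$ and satisfies \eqref{eq:invariant}. Call a feature $i$ \emph{allowed} if $j\le i\le q$ and $\ell_i>\lambda_i$. After a split along an allowed feature, the next node either lies in $R_0$, or is at stage $j$ or $j-1$ and satisfies \eqref{eq:invariant}. So it is enough to show that the chosen feature is allowed.

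Put $\sigma=\min(1,w/\ell_j)$ and $G=q^{-2}\lambda_j\sigma$. For $j<i\le q$ we have $\ell_i\le2\lambda_i\le w$, so $\varphi(z_i)=1$ on $R$. Parts (i) and (ii) of Lemma~\ref{lem:tools} give
\begin{equation}\label{eq:good}
d^-(F;R,j)\ge G/10 .
\end{equation}

Suppose that $i$ is not allowed. On $R$, no $g_l$ with $l\ge j$ depends on $z_i$. For $a<l<j$, use $\int_0^1\psi_{\lambda_l,w}\le w$ and $\int_0^1\varphi\le2w$. For $b$, use Lemma~\ref{lem:tools}(iii) in the first $j-1$ coordinates. The means on $R$ satisfy
\[
\overline{(g_l)}_R\le q^{-2}\lambda_l(2w)^{j-l}\sigma=(2/K)^{j-l}G,\qquad
\bar b_R\le\delta e^qw^{j-1}\min(1,\delta/\ell_j)\le qe^qw^j\sigma\le G/K .
\]
By Lemma~\ref{lem:tools}(i),
\begin{equation}\label{eq:bad}
d^+(F;R,i)\le10G/(\xi K)+T^{-2}.
\end{equation}

It remains to compare $G$ with the noise. We have $\sigma^2\ell_j\ge\min(\lambda_j,w^2)$. Hence \eqref{eq:invariant} gives
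\[
G^2|R|\ge q^{-4}(\xi/4)^qPE_j,\qquad E_j:=\lambda_j\min(\lambda_j,w^2)\Big/\prod_{a<l<j}\lambda_l .
\]
We check that $E_j\ge\Gamma w^{2a+2}$. For $j=a+1$, this follows from $\lambda_{a+1}\ge\Gamma w^{a+1}$ and $a\ge1$. For $j\ge a+2$ we have $\lambda_j\le Kw\lambda_{a+1}\le w^2$. Therefore $E_{a+2}=(Kw)^2\lambda_{a+1}\ge\Gamma w^{a+3}\ge\Gamma w^{2a+2}$, and $E_{j+1}/E_j=(Kw)^2/\lambda_j\ge1$ for $j\ge a+2$. For large $K$ it follows that
\begin{equation}\label{eq:snr}
G^2T|R|\ge q^{-4}(\xi/4)^q\Gamma\Psi\ge\{\xi K^{1/2}/(4e^4)\}^qh\ge K^{1/4}h .
\end{equation}
In particular $T^{-2}\le\{h/(T|R|)\}^{1/2}\le K^{-1/8}G$. If a feature that is not allowed were chosen, Lemma~\ref{lem:event}(iii) and \eqref{eq:good}--\eqref{eq:snr} would give
\[
10/(\xi K)+K^{-1/8}\ge\xi/30-C_0K^{-1/8},
\]
which is false for large $K$. This completes the induction. In particular, on $\cE$,
\begin{equation}\label{eq:path}
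\text{a node containing $0$ is split along one of $1,\ldots,a$ only if it lies in $R_0$.}
\end{equation}

\medskip\noindent\textit{Step 4: the first alternative in \eqref{eq:cases}.}
On $\cE$, the leaf containing $0$ either has $\ell_1=1$ or lies in $R_0$, by \eqref{eq:path}. In the latter case $\ell_1P\ge k/(2T)>\delta P$. In both cases the leaf contains $z'$. Lemma~\ref{lem:twopoint} applies with $\cG$ the sure event.

\medskip\noindent\textit{Step 5: the second alternative in \eqref{eq:cases}.}
We show that inside $R_0$ the first $a$ features behave like noise features. Comparing a greedy path with one that treats features symmetrically is an idea used by \citet{Tan2024}.

Let $X_t$ consist of the first $a$ coordinates of $Z_t$, and let $O_t$ consist of the others. Whether $Z_t\in R_0$ depends only on $O_t$. Put $c_0=\xi/4>\delta$, and let $\pi$ replace each coordinate $x$ by $\max(x,c_0)$. Write $f=f_0+u$, where
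\[
u=\frac13\Big\{b+T^{-2}\sum_{j\le a}(1-z_j)\Big\}\in[0,1]
\]
and $f_0$ does not depend on the first $a$ coordinates.

Given $(\pi X_t,O_t)$, the law of $Y_t$ is a mixture of the laws $N(f_0+u,1)$. Let $u,u'$ be independent draws from the mixing law, with mean $\bar u$. The $\chi^2$ divergence of the mixture from $N(f_0,1)$ is $\E e^{uu'}-1\le2\bar u^2$, and this also bounds the Kullback--Leibler divergence. By Lemma~\ref{lem:tools}(iii),
\[
3\bar u\le c_0^{-a}\delta e^qw^a\,I(X_t\in[0,c_0]^a)+qT^{-2}.
\]
Mutual information is at most the average divergence from any fixed law. So for each value of $O_t$, the conditional mutual information of $\pi X_t$ and $Y_t$ is at most $q(e^2/c_0)^qw^{2a+2}+q^2T^{-4}$.

Now condition on all the pairs $(O_t,Y_t)$. Compare the conditional law of $(\pi X_t:Z_t\in R_0)$ with its law for independent uniform $X_t$. Both are product laws, and the expected Kullback--Leibler divergence between them is at most
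\[
q(e^2/c_0)^q\Psi+q^2T^{-3}\le q\{8e^2/(\xi K^{1/2})\}^q+q^2T^{-3}\le1/8 .
\]
By the inequalities of Pinsker and Jensen, their expected total variation distance is at most $1/4$. A maximal coupling therefore yields i.i.d.\ uniform vectors $X_1',\ldots,X_T'$, independent of $(O_t,Y_t)_{t\le T}$, for which
\[
\cG=\{\pi X_t=\pi X_t'\text{ whenever }Z_t\in R_0\}
\]
has probability at least $3/4$. We construct them independently of the injected randomness.

Grow a second tree from the data $(X_t',O_t,Y_t)$, with the same weights and with the same tie-breaking order at corresponding nodes. In these data, the features $1,\ldots,a,q+1,\ldots,p$ are exchangeable. The path to $0$ has fewer than $D$ splits. So it uses one of $1,\ldots,a$ with probability at most $aD/(p-q+a)$.

Suppose that it does not, and that $\cG$ and $\cE$ occur. We claim that the two trees have the same path to $0$. At a common node $R$, the first $a$ sides are unsplit. Thus $R$ contains the same indices $t$ in both data sets, and the features beyond $a$ have the same admissible splits and criterion values. It is enough to show that the original tree chooses one of those features. If $R\not\subseteq R_0$, this is \eqref{eq:path}. If $R\subseteq R_0$, any admissible threshold along $i\le a$ is at least $\xi/2>c_0$, so on $\cG$ it divides the indices in the same way in both data sets. If it beat all features beyond $a$ in the original tree, it would also beat them in the second tree, which we have excluded.

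Hence the original tree does not separate $0$ and $z'$. The probability in Lemma~\ref{lem:twopoint} is therefore at most
\[
T^{-3}+qD/(p-q)=O\{(\log T)^2/T\}=o(\delta/\log T).
\]
This finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:benchmark}}

Let $w=(h/T)^{1/(q+2)}$, and consider all rectangles with $q$ sides of length $w$ and all other sides of length one. Apply \eqref{eq:conc} with unit weights. With probability at least $1-T^{-3}$, each such rectangle has $(T|R|)^{-1}\sum_{Z_t\in R}Y_t$ within $Cw$ of $\bar f_R$. Let $\tilde f$ be a member of $\cF_q$ with the same property, or zero if there is none.

For $|S|=q$, let $P_S$ denote conditional expectation given the coordinates in $S$. On the above event, Lipschitz continuity gives $\|P_S(\tilde f-f)\|_\infty\le C\sqrt q\,w$ for every $S$. Let $f$ and $\tilde f$ depend on sets $Q$ and $\tilde Q$ of size $q$. The operators $P_Q$ and $P_{\tilde Q}$ commute, so $(I-P_Q)(I-P_{\tilde Q})(\tilde f-f)=0$. Expanding this identity gives $\|\tilde f-f\|_\infty\le3C\sqrt q\,w$. \qed

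\section{Proofs of results in Section~\ref{sec:threshold}}\label{app:threshold}

Put $\Lambda=\log(T/k)\asymp\log T$. If $q\sim xq^*$ for a fixed $x>0$, then
\begin{equation}\label{eq:scale}
\tfrac14q^2\log q=\{x^2+o(1)\}\Lambda .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold} in case (a)}

The quantity $\sqrt q\,h^{-2/q}(k/T)^{1/N}$ increases with $q$. By \eqref{eq:scale} it tends to infinity when $q\sim(1+\eta)q^*$. So (i) follows from Theorem~\ref{thm:lower}.

The first term in Theorem~\ref{thm:upper} is at most $C\sqrt q\,(k/T)^{1/(N+3)}$. This also increases with $q$, and it tends to zero when $q\sim(1-\eta)q^*$. Since $h/k\to0$, (ii) follows. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(i) in case (b)}

A given set of $n$ features contains no candidate with probability at most $(1-\rho)^n$. We therefore replace the single coordinates of the previous construction by large groups.

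Fix an integer $J\ge5$ so large that, with $s=1/J$,
\begin{equation}\label{eq:J}
(1-s)(1+\eta)^2(J-4)(J-3)/J^2>1 .
\end{equation}
Let $r=\lfloor(1+\eta)q^*/J\rfloor$ and $\theta=r^{-r/2}$, so that $\theta=T^{-o(1)}$. Divide the first $Jr\le q$ coordinates into consecutive groups $S_1,\ldots,S_J$ of size $r$. For $5\le g\le J$, put
\[
L_g=(g-4)\log(1/\theta),\qquad U_g(z)=\frac1{rL_g}\sum_{j\in S_g}\psi_{\theta^{g-4},1}(z_j)\in[0,1].
\]
Set $U_{J+1}=1$ and $\chi(u)=\min\{1,(4u-2)_+\}$. Let $f_T=F/3$, where
\[
F=\big\{1-\|(z_1,\ldots,z_{Jr})\|\big\}_+
+\sum_{g=5}^J\Big\{\theta^{g-2}\chi(U_{g+1})U_g+\theta^{g-4}\big(U_g-\tfrac14\big)_+\Big\}
+\theta^{2J}\sum_{j=1}^q(1-z_j).
\]
All summands are nonnegative and nonincreasing. The function $U_g$ has Lipschitz constant at most $\theta^{-(g-4)}/(\sqrt r\,L_g)$, and it enters $F$ with Lipschitz coefficient at most $6\theta^{g-4}$. Both sums therefore have supremum and Lipschitz constant $o(1)$. Thus $f_T\in\cF_q$, the slope condition holds, and $f_T(0)-f_T(z')\ge1/3$ for $z'=(1,0,\ldots,0)$.

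Work on $\cE$. For a node $R=\prod_i[0,\ell_i]$, let $u_g=\min_RU_g=U_g(\ell_1,\ldots,\ell_p)$. If $u_g\ge1-s$ for all $5\le g\le J$, then by \eqref{eq:scale} and \eqref{eq:J},
\[
\log(1/|R|)\ge(1-s)r\sum_{g=5}^JL_g=\tfrac14(1-s)(J-4)(J-3)r^2\log r>\Lambda+\log2 .
\]
This contradicts Lemma~\ref{lem:event}(i). So every node containing $0$ has a \emph{stage}, defined as the largest $g\in\{5,\ldots,J\}$ with $u_g<1-s$.

For $z$ uniform on $R$, the variables $\log(\ell_j/z_j)$ are independent standard exponentials. Also $rL_g\{U_g(z)-u_g\}\le\sum_{j\in S_g}\log(\ell_j/z_j)$. Chernoff's bound gives, for each $5\le g\le J$,
\begin{equation}\label{eq:gate}
\pr\{U_g(z)>u_g+1/4\}\le2^re^{-rL_g/8}\le\theta^{2J}.
\end{equation}

Suppose that $R$ is at stage $g$ and that $S_1,\ldots,S_{g-1}$ are unsplit, as is true at the root. Put $G=\theta^{g-2}$ if $u_g\le1/4$, and $G=\theta^{g-4}$ otherwise. Since $u_g<1-s$, at least $sr/2$ features $j\in S_g$ have $\log(1/\ell_j)\le(1-s/2)L_g$, and hence $\ell_j\ge2\theta^{g-4}$. On $R$ we have $\chi(U_{g+1})=1$. Lemma~\ref{lem:tools} shows that each of these features satisfies
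\begin{equation}\label{eq:groupgood}
d^-(F;R,j)\ge G/(10rL_g).
\end{equation}

Next we bound the means on $R$ of the nonlinear terms of $F$ that involve $S_1,\ldots,S_{g-1}$.
\begin{itemize}
\item The first term of $F$ has mean at most $e^r\theta^{g-1}\le e^r\theta G$, by Lemma~\ref{lem:tools}(iii) with $w=r^{-1/2}$.
\item The term $\theta^{g-3}\chi(U_g)U_{g-1}$ is present if $g>5$. Its mean is at most $\theta^{2J}$ when $u_g\le1/4$, by \eqref{eq:gate}, and at most $\theta^{g-3}$ otherwise. In both cases it is at most $\theta G$.
\item Each remaining term vanishes unless $U_l>1/4$ for a particular $l<g$. Since $u_l=0$, its mean is at most $\theta^{2J}\le\theta G$.
\end{itemize}
Therefore every $i\in S_1\cup\cdots\cup S_{g-1}$ has
\[
d^+(F;R,i)\le C(e^r+2J)\theta G=o\{G/(rL_g)\}.
\]
The noise term in Lemma~\ref{lem:event}(iii) is also $o\{G/(rL_g)\}$, because $k\ge T^\kappa$. So if one of the features in \eqref{eq:groupgood} is a candidate, then no such $i$ is chosen. The next node is then at stage $g$ or $g-1$, with all lower groups unsplit.

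By induction, $S_1$ is never split on the path to $0$, except with probability at most
\[
T^{-3}+D(1-\rho)^{sr/2}=o(1/\log T).
\]
Lemma~\ref{lem:twopoint}, with $\delta=1$ and $\cG$ the sure event, finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(ii) in case (b)}

The classes $\cF_q$ are nested, so take $q=\lfloor(1-\eta)q^*\rfloor$. Fix $\delta\in(0,1)$ and put $w=\delta/(10\sqrt q)$. Define $Q$, long and short coordinates, $a$ and ranks as in Section~\ref{app:upper}. Now call a node \emph{rough} if $\osc_Rf>\delta$. Condition on data and weights for which $\cE$ holds, fix $z$, and follow the path to $z$.

Since $w^{q+2}=T^{-o(1)}$ and $k\ge T^\kappa$, Lemmas~\ref{lem:event} and \ref{lem:monotone}(i) give the following for any $n\le q+2$:
\begin{equation}\label{eq:hit}
\begin{gathered}
\text{if some candidate has }d^-\ge w^n,\text{ then }\hat\jmath\in Q\\
\text{and both children have }\ell_{\hat\jmath}\ge\xi^2w^n/2\ge w^{n+1}.
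\end{gathered}
\end{equation}

At a rough node $R$, let $S=\{j\in Q:d^-(f;R,j)\ge w^{a+2}\}$ and $f_S=\E_{Q\setminus S}f\in\cF_q$. By Lemma~\ref{lem:monotone}(ii), the mean of $|f-f_S|$ on $R$ is at most $2qw^{a+2}<\sqrt q\,w^{a+1}$. The function $f-f_S$ is $2$-Lipschitz. If its absolute value exceeded $3\sqrt q\,w$ at some point of $R$, it would exceed $\sqrt q\,w$ on at least a fraction $w^a$ of $R$, a contradiction. Hence $\osc_Rf_S>4\sqrt q\,w$. The functions $f$ and $f_S$ have the same contrasts along $S$, so Lemma~\ref{lem:monotone}(iii), applied to $f_S$, gives
\begin{equation}\label{eq:few}
\max_{j\in S}d^-(f;R,j)\ge w^{|S|+1}/(2\sqrt q)\ge w^{|S|+2}.
\end{equation}
Say that a split of a rough node is of type I if $|S|\ge\sqrt q$, and of type II otherwise.

\medskip\noindent\textit{Type I.} Except with probability at most $D(1-\rho)^{\sqrt q}=o(1)$, a member of $S$ is a candidate at every type I split on the path. By \eqref{eq:hit}, each such split is along $Q$ and leaves a side of length at least $w^{a+3}$. For a coordinate of rank $i$, its last type I split either left it long or took place when $a\le i$. So all its type I splits together reduce $\log|R|$ by at most $(i+3)\log(1/w)$. For a coordinate that stays long the bound is $\log(1/w)$. By \eqref{eq:scale}, the total reduction from type I splits is at most
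\[
(N+3q)\log(1/w)=\{(1-\eta)^2+o(1)\}\Lambda .
\]

\noindent\textit{Type II.} Given the past, the maximizer in \eqref{eq:few} is a candidate with probability at least $\rho$. When it is, \eqref{eq:hit} shows that the split is along $Q$ and leaves a side of length at least $w^{\sqrt q+3}$. Every split shrinks a side by a factor of at most $1-\xi/2$, so a path has at most $2q(\sqrt q+3)\log(1/w)/\xi$ splits of this kind. The expected number of type II splits is at most $1/\rho$ times this bound, which is $O(q^{3/2}\log q)=o(\Lambda)$. Each of them reduces $\log|R|$ by at most $\log(2/\xi)$.

\medskip
If the leaf containing $z$ is rough, all splits on its path are of type I or II. By Lemma~\ref{lem:event}(i), they reduce $\log|R|$ by at least $\Lambda-\log3$ in total. The two bounds above and Markov's inequality show that this has conditional probability $o(1)$. The estimate is uniform in $z$, in $f$, and in the data and weights on $\cE$.

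On $\cE$, the error of one tree at $z$, averaged over the feature draws and tie-breaking, is thus at most $\delta+C_0(h/k)^{1/2}+o(1)$ for all $z$ simultaneously. Average over the weights and the data, treating $\cE^c$ as in Section~\ref{app:upper}. For $B=\infty$ this gives
\[
\limsup_{T\to\infty}\ \sup_{f\in\cF_q}\E\|\hat H_T-f\|_\infty\le\delta .
\]
Since $\delta$ was arbitrary, the proof is complete. \qed

\end{document}
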